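\documentclass[technote]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\m}[1]{\mathbf{#1}}

\begin{document}
\title{On the Decoder Error Probability of Rank Metric Codes for Errors with Prescribed Row and Column Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
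The decoder error probability (DEP) of a bounded rank distance decoder with radius $t$ is known to be $O(q^{-t^2})$ when the error is uniform given its row space, or given its column space. We ask what happens when both spaces are given. We consider codes of $n\times n$ matrices over $\GF(q)$ with minimum rank distance at least $2t+1$, and errors of rank $u>t$. For $n>4t$ and even $n-u\le 2t$, we show that the largest DEP, over all codes and transmitted codewords, is $q^{-t^2+(n-u)^2/4}$ up to absolute constants. For $n-u\ge4t$ it equals one. In contrast, if $u\ge n/2+t$, then the DEP is $O(q^{-t^2})$ for every linear code, for every maximum rank distance code with distance $2t+1$, and for every code on average over its codewords. This range is optimal up to the additive term $t$. Indeed, for Gabidulin codes with $n=ju$ and both spaces equal to a subfield, the DEP tends, as $u\to\infty$, to the fraction of elements $g\in\GL_t(q)$ with $g^j=1$.
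\end{abstract}

\section{Introduction}\label{sec:intro}

Codes with the rank metric go back to Delsarte \cite{delsarte78}, Gabidulin \cite{gabidulin85}, and Roth \cite{roth91}, each of whom constructed maximum rank distance (MRD) codes. A bounded rank distance decoder with radius $t$ returns the codeword within distance $t$ of the received word, if there is one. When the error has rank greater than $t$, any codeword it returns is wrong. The probability of this event is the decoder error probability (DEP).

For Reed--Solomon codes, the DEP was bounded by McEliece and Swanson \cite{mceliece86}. Tolhuizen \cite{tolhuizen92} extended their result to channels where the error is only assumed to be uniform given its support. For the rank metric, Gadouleau and Yan \cite{gy08} proved that the DEP of an MRD code is less than
\begin{equation}\label{eq:GY}
K_q^{-2}q^{-t^2},\qquad K_q=\prod_{i\ge1}(1-q^{-i}),
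\end{equation}
when the error is uniform given its rank. They later obtained the same bound for every code and every transmitted codeword, assuming only that the error is uniform given its row space, or given its column space \cite[Prop.~1]{gy09}. They also showed that, outside a degenerate case, MRD codes have the largest DEP on these channels up to a constant factor.

An error in the rank metric has two supports, however, and both appear in \cite{gy08}. The span of its coordinates is its column space, and the smallest elementary linear subspace containing it corresponds to its row space. The results above fix one of these and need the other to be uniformly random. This excludes, for instance, an error confined to a given $u\times u$ block of an array. Errors whose row and column spaces coincide were studied in \cite{jerkovits21}, but for the purpose of decoding beyond half the minimum distance. We know of no earlier bound on the DEP when both spaces are prescribed.

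In this paper, we ask whether (\ref{eq:GY}) survives in that case. We consider codes of $n\times n$ matrices with minimum rank distance at least $2t+1$, and an error that is uniform given its row and column spaces, both of dimension $u>t$. The answer involves two different thresholds.

For \emph{arbitrary codes}, the threshold is $u=n-2t$. Let $n>4t$, let $a=n-u$, and let $P^*$ be the largest DEP over all codes and transmitted codewords. For $a\le2t$ we prove
\begin{equation}\label{eq:main}
K_q^{2}\,q^{\lfloor a/2\rfloor^2-t^2}\le P^*\le 9K_q^{-4}\,q^{\lfloor a^2/4\rfloor-t^2}.
\end{equation}
Moreover, $P^*\ge K_q^2$ for $a\ge2t$, and $P^*=1$ for $a\ge4t$.

For \emph{linear codes and MRD codes}, the threshold is $u=n/2$, up to an additive $t$. If $u\ge n/2+t$, then (\ref{eq:GY}) holds for every codeword of every MRD code with distance $2t+1$, linear or not. In the same range it holds, up to a factor $1+K_q^{-1}q^{-(2u-n-2t)}$, for every linear code and for the average DEP of every code. At $u=n/2$, on the other hand, Gabidulin codes can have DEP above $K_qq^{-\lceil t^2/2\rceil}$ for all large $u$.

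Some remarks on these results are in order.
\begin{enumerate}
\item MRD codes are no longer the worst codes. For $n/2+t\le u\le n-4t$, they satisfy (\ref{eq:GY}), while some codes have a codeword for which \emph{every} error with the prescribed spaces is miscorrected. These codes can be chosen to miss the Singleton bound by a fraction that is exponentially small in $n$.
\item The two sides of (\ref{eq:main}) agree up to an absolute constant when $a$ is even. For odd $a$ they differ by a further factor $q^{(a-1)/2}$, and we do not close this gap. Nor do we determine the largest DEP of linear codes for every $u<n/2+t$.
\item We treat square matrices only. This is the case in which the exponent $t^2$ of (\ref{eq:GY}) is attained \cite{gy09}.
\end{enumerate}

The upper bound in (\ref{eq:main}) is proved by counting. For the lower bound, we apply the principal pivot transform \cite{tsatsomeros00} to a Ferrers diagram code \cite{etzion09}, which we obtain from an Artin--Schreier extension. The bound for linear codes is an application of Delsarte's linear programming method \cite{delsarte73}.

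Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:comb} collects three combinatorial lemmas. Section~\ref{sec:border} constructs the Ferrers diagram codes. We study arbitrary codes in Section~\ref{sec:arbitrary}, and linear and MRD codes in Section~\ref{sec:linear}.

\section{Preliminaries}\label{sec:prelim}

Let $\F=\GF(q)$. We identify the $n\times n$ matrices over $\F$ with $\F^n\otimes\F^n$ through $\m x\otimes\m y=\m x\m y^T$. All tensor products are over $\F$. The column and row spaces of $\m X$ are the subspaces $\col(\m X)$ and $\row(\m X)$ of $\F^n$. Thus $\cU\otimes\cV$ consists of the matrices with $\col(\m X)\subseteq\cU$ and $\row(\m X)\subseteq\cV$. If several matrices have independent column spaces and independent row spaces, then the rank of their sum is the sum of their ranks.

As in \cite{gy08}, let $A(m,s)=\prod_{i=0}^{s-1}(q^m-q^i)$, so that $A(t,t)=|\GL_t(q)|$. There are ${n\brack s}A(m,s)$ matrices of size $m\times n$ and rank $s$, where ${n\brack s}$ is the Gaussian binomial. Let $V_s$ be the number of $n\times n$ matrices of rank at most $s$. For $0\le s\le n$ we use the following standard estimates (see \cite[Lemmas 1 and 9, Cor.~1]{gy08}):
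\begin{gather*}
K_qq^{ns}<A(n,s)\le q^{ns},\qquad V_s<K_q^{-1}q^{s(2n-s)},\\
q^{s(n-s)}\le{n\brack s}<K_q^{-1}q^{s(n-s)}.
\end{gather*}
Note that $0.28<K_q<1$ for all $q$.

Throughout, $t\ge1$ and $n\ge2t+1$. A \emph{code} is a nonempty set of matrices, of size $n\times n$ unless stated otherwise, with pairwise rank distances at least $2t+1$. Linear means $\F$-linear. A code has at most $q^{n(n-2t)}$ codewords by the Singleton bound, and we call it MRD if equality holds. A matrix is \emph{decodable} if it is within rank distance $t$ of a codeword, which is then unique.

\begin{definition}
Let $\cU,\cV\subseteq\F^n$ have dimension $u>t$, and let $\m C$ be a codeword of a code $C$. The DEP $P_E(\m C)$ is the fraction of matrices $\m E$ with $\col(\m E)=\cU$ and $\row(\m E)=\cV$ for which $\m C+\m E$ is decodable. We write $\bar P_E$ for its average over $\m C\in C$, and $P^*$ for its maximum over all $C$ and $\m C$.
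\end{definition}

For a linear code, $P_E(\m C)=\bar P_E$ for all $\m C$. We always write
\[
\cB=\cU\otimes\cV,\qquad a=n-u.
\]
Multiplication on either side by invertible matrices preserves rank distance. Hence $P^*$ does not depend on $\cU$ and $\cV$, and we may take both to be spanned by the first $u$ unit vectors when convenient. The errors are the matrices of rank $u$ in $\cB$, and they form a fraction greater than $K_q$ of $\cB$. Therefore
\begin{equation}\label{eq:density}
P_E(\m C)\le K_q^{-1}\Delta(\m C),
\end{equation}
where $\Delta(\m C)$ is the fraction of decodable matrices in $\m C+\cB$.

Finally, fix a nontrivial additive character $\psi$ of $\F$, and let $\langle\m F,\m X\rangle=\mathrm{tr}(\m F^T\m X)$. The Fourier transform of a function $\phi$ on the $n\times n$ matrices is $\hat\phi(\m F)=\sum_{\m X}\phi(\m X)\psi(\langle\m F,\m X\rangle)$. The indicator function $1_\cH$ of a linear space $\cH$ has transform $|\cH|\,1_{\cH^\perp}$.

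\section{Combinatorial Results}\label{sec:comb}

The first lemma bounds the indicator of a ball by a function with a simple Fourier transform.

\begin{lemma}\label{lemma:w}
Let $w(\m X)$ be the number of ways to write $\m X=\sum_{i=1}^t\m x_i\otimes\m y_i$ with $\m x_i,\m y_i\in\F^n$. Then $w(\m X)\ge A(t,t)$ whenever $\rk(\m X)\le t$, and $\hat w(\m F)=q^{2tn-t\,\rk(\m F)}$. In particular, $V_t\le q^{2tn}/A(t,t)$.
\end{lemma}
\begin{IEEEproof}
Choose a $t$-dimensional space containing $\col(\m X)$. Each of its $A(t,t)$ ordered bases can serve as $\m x_1,\dots,\m x_t$. Next, $\hat w(\m F)$ is the $t$-th power of $\sum_{\m x,\m y}\psi(\m x^T\m F\m y)=q^n|\ker\m F|$. The last claim follows from $\sum_{\m X}w(\m X)=q^{2tn}$.
\end{IEEEproof}

The second lemma refines (\ref{eq:density}) by truncated inclusion--exclusion.

\begin{lemma}\label{lemma:sieve}
Let $0\le h<u$. Suppose that $\cD\subseteq\cB$ contains a fraction exactly $\rho$ of $\cU\otimes\cV'$, for every subspace $\cV'\subseteq\cV$ of codimension at most $h$. Then the fraction of the matrices of rank $u$ in $\cB$ that lie in $\cD$ differs from $\rho$ by at most $K_q^{-2}q^{-(h+1)(h+2)/2}$.
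\end{lemma}
\begin{IEEEproof}
Let $\m E$ be uniform in $\cB$, and put $\kappa=u-\rk(\m E)$ and $\xi=1_\cD(\m E)-\rho$. Exactly ${\kappa\brack i}$ subspaces of codimension $i$ in $\cV$ contain $\row(\m E)$. The hypothesis thus gives $\mathbb E[\xi S(\kappa)]=0$, where
\[
S(\kappa)=\sum_{i=0}^h(-1)^iq^{i(i-1)/2}{\kappa\brack i}.
\]
We have $S(0)=1$. For $\kappa\ge1$, the identity ${\kappa\brack i}={\kappa-1\brack i-1}+q^i{\kappa-1\brack i}$ makes the sum telescope, and yields
\[
|S(\kappa)|=q^{h(h+1)/2}{\kappa-1\brack h}\le q^{h(h+1)/2}{\kappa\brack h+1}.
\]
Also, $\mathbb E{\kappa\brack h+1}={u\brack h+1}q^{-u(h+1)}<K_q^{-1}q^{-(h+1)^2}$. Since $|\xi|\le1$, we obtain $|\mathbb E[\xi1_{\kappa=0}]|\le K_q^{-1}q^{-(h+1)(h+2)/2}$. It remains to divide by $\Pr(\kappa=0)>K_q$.
\end{IEEEproof}

Consider a square matrix $\m M=\left(\begin{smallmatrix}\m P&\m Q\\\m S&\m Z\end{smallmatrix}\right)$ whose trailing $r\times r$ block $\m Z$ is invertible. Its principal pivot transform is
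\begin{equation}\label{eq:pivot}
\Pi(\m M)=\begin{pmatrix}\m P&\m 0\\\m 0&\m 0\end{pmatrix}+\begin{pmatrix}\m Q\\\m I\end{pmatrix}\m Z^{-1}\begin{pmatrix}-\m S&\m I\end{pmatrix}.
\end{equation}
For $r=0$ we set $\Pi(\m M)=\m M$. The third lemma follows from the well-known exchange property of this transform \cite{tsatsomeros00}.

\begin{lemma}\label{lemma:pivot}
If $\m M$ and $\m M'$ have invertible trailing $r\times r$ blocks, then $\rk(\Pi(\m M)-\Pi(\m M'))=\rk(\m M-\m M')$.
\end{lemma}
\begin{IEEEproof}
The matrix $\m M$ maps $(\m x,\m y)$ to $(\m x',\m y')$ if and only if $\Pi(\m M)$ maps $(\m x,\m y')$ to $(\m x',\m y)$. Hence the graph of $\Pi(\m M)$ is obtained from the graph of $\m M$ by a fixed permutation of coordinates. The nullity of a difference of two matrices is the dimension of the intersection of their graphs, and is therefore preserved.
\end{IEEEproof}

\section{Bordered Gabidulin Codes}\label{sec:border}

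Let $\bar\F$ be an algebraic closure of $\F$. Define the $\F$-linear syndrome map $\sigma=(\sigma_0,\dots,\sigma_{2t-1})$ from $\bar\F\otimes\bar\F$ to $\bar\F^{2t}$ by
\[
\sigma_l(x\otimes y)=xy^{q^l}.
\]
No tensor of rank $s$ with $1\le s\le2t$ lies in $\ker\sigma$. Indeed, such a tensor is $\sum_{i=1}^sx_i\otimes y_i$ with $y_1,\dots,y_s$ independent over $\F$, and the $s\times s$ Moore matrix $(y_i^{q^l})$ is invertible. In particular, $\sigma$ is injective on the tensors of rank at most $t$. For $L=\GF(q^n)$, a basis of $L$ identifies $L\otimes L$ with the $n\times n$ matrices, and the kernel of $\sigma$ on $L\otimes L$ is a Gabidulin code, which is MRD \cite{gabidulin85}.

We now enlarge such a code by $r^2$ dimensions, using $r$ new rows and $r$ new columns, without enlarging its space of syndromes.

\begin{lemma}\label{lemma:border}
For $u>t$ and $0\le r\le t$, there is a linear code $\Gamma$ of square matrices of size $u+2r$ such that
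\begin{equation}\label{eq:dimGamma}
\dim\Gamma\ge(u+r)^2+r^2-2t(u+r),
\end{equation}
and every $\m M\in\Gamma$ has the form
\begin{equation}\label{eq:shape}
\m M=\begin{pmatrix}\m G(\m M)&\m 0&*\\\m 0&\m 0&*\\ *&*&*\end{pmatrix},
\end{equation}
with diagonal blocks of sizes $u$, $r$, and $r$. For distinct $\m M,\m M'\in\Gamma$,
\begin{equation}\label{eq:Gdist}
\rk(\m G(\m M)-\m G(\m M'))\ge2(t-r)+1.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $L=\GF(q^{u+r})$, and write $L=\cW\oplus\cX$ with $\dim\cW=u$ and $\dim\cX=r$. The map $x\mapsto x^q-x$ on $L$ is not injective, so it misses some $\beta\in L$. Choose $\omega\in\bar\F$ with $\omega^q-\omega=\beta$. Then $\omega\notin L$, and hence $L\cap\omega\cX=\{0\}$. On the other hand,
\[
\omega^{q^l}-\omega=\sum_{i=0}^{l-1}\beta^{q^i}\in L\qquad(l\ge0).
\]
Define a linear map $\partial$ on $\cX\otimes\cX$ by
\[
\partial(x\otimes y)=x\otimes\omega y-\omega x\otimes y.
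\]
It is injective, and its image meets $L\otimes L$ trivially. Moreover,
\[
\sigma_l(\partial(x\otimes y))=(\omega^{q^l}-\omega)xy^{q^l}\in L.
\]
Thus $\sigma$ maps $(L\otimes L)\oplus\partial(\cX\otimes\cX)$ into $L^{2t}$. The kernel $\Gamma$ of this map is a code satisfying (\ref{eq:dimGamma}). Its elements have the form (\ref{eq:shape}) with respect to the decomposition $\cW\oplus\omega\cX\oplus\cX$. Deleting the last $r$ rows and columns lowers the rank by at most $2r$, which gives (\ref{eq:Gdist}).
\end{IEEEproof}

For $r=t$, the right side of (\ref{eq:dimGamma}) is $u^2$. By (\ref{eq:Gdist}), the map $\m M\mapsto\m G(\m M)$ is then a bijection from $\Gamma$ onto the $u\times u$ matrices. In this case $\Gamma$ attains the bound of Etzion and Silberstein \cite{etzion09} for the Ferrers diagram underlying (\ref{eq:shape}). For $r=t=1$, optimal codes on this diagram were obtained by a different argument in \cite[Sec.~6.1]{beeloo26}. The operator $x\mapsto x^q-x$ was used to construct codes on other diagrams in \cite{neri24}.

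\section{Performance of Arbitrary Codes}\label{sec:arbitrary}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
If $u\ge2t$, then $P^*\le9K_q^{-4}q^{\lfloor a^2/4\rfloor-t^2}$.
\end{proposition}
\begin{IEEEproof}
Translate the code so that the transmitted codeword is $\m 0$. A decodable $\m E\in\cB$ is uniquely $\m D+\m R$ with $\m D\in C$ and $\rk(\m R)\le t$. Say that $\m E$ has type $(r,r')$, where
\[
r=\dim\frac{\col(\m R)+\cU}{\cU},\qquad r'=\dim\frac{\row(\m R)+\cV}{\cV}.
\]
Let $\Delta_{r,r'}$ be the fraction of $\cB$ that is decodable with this type. We fix a type and bound $\Delta_{r,r'}$.

Let $\cT$ be a $t$-dimensional subspace of $\cV$. Call $\m E$ \emph{$\cT$-good} if it has the fixed type and $\row(\m R)\cap\cT=\{\m 0\}$. We count the $\cT$-good matrices in one coset of $\cU\otimes\cT$ in $\cB$. Let $\pi$ be the projection of $\F^n\otimes\F^n$ onto $\F^n\otimes(\F^n/\cT)$. Since $\pi(\m E)$ is constant on the coset, $\pi(\m R)=\pi(\m E)-\pi(\m D)$ depends only on $\m D$.

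We first count the codewords $\m D$ that occur. The row space of $\pi(\m R)$ has dimension at most $t$, and its image in $\F^n/\cV$ has dimension $r'$. As $\dim(\cV/\cT)\ge t$, we can enlarge it by vectors of $\cV/\cT$ to a $t$-dimensional space $\cY_{\m D}\subseteq\F^n/\cT$. This space meets $\cV/\cT$ in dimension $t-r'$. If $\cY_{\m D}=\cY_{\m D'}$, then $\row(\m D-\m D')$ lies in the preimage of $\cY_{\m D}$, which has dimension $2t$, and so $\m D=\m D'$. The number of codewords is therefore at most the number of such spaces, namely
\begin{multline*}
{a\brack r'}{u-t\brack t-r'}q^{r'(u-2t+r')}\\
<K_q^{-2}q^{r'(a-r')+t(u-2t+r')}.
\end{multline*}

Next fix $\m D$. For $\cT$-good $\m E$ we have $\col(\m R)=\col(\pi(\m R))$, so this space $\cX$ is determined by $\m D$. Two $\cT$-good matrices of the coset with the same $\m D$ thus differ by an element of
\[
(\cU\otimes\cT)\cap(\cX\otimes\F^n)=(\cU\cap\cX)\otimes\cT.
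\]
Since $\dim(\cU\cap\cX)\le t-r$, there are at most $q^{t(t-r)}$ of them.

Each coset has $q^{tu}$ elements. Hence the $\cT$-good matrices form a fraction at most $K_q^{-2}q^{r'(a-r')+t(r'-r)-t^2}$ of $\cB$. Now choose $\cT$ uniformly at random. Since $u\ge2t$, a given matrix of type $(r,r')$ is $\cT$-good with probability at least $\prod_{i=0}^{t-1}(1-q^{t+i-u})>K_q$. It follows that
\[
\Delta_{r,r'}\le K_q^{-3}q^{r'(a-r')+t(r'-r)-t^2}.
\]
By transposition, the same bound holds with $r$ and $r'$ exchanged on the right side. With $s=\min\{r,r'\}$, we get
\[
\Delta_{r,r'}\le K_q^{-3}q^{s(a-s)-t|r-r'|-t^2}.
\]
Finally, $\sum_{i\in\mathbb Z}q^{-t|i|}\le3$ and $\sum_{s\in\mathbb Z}q^{s(a-s)}<3q^{\lfloor a^2/4\rfloor}$. Summing over all types and applying (\ref{eq:density}) proves the claim.
\end{IEEEproof}

\subsection{Lower bounds}

In this subsection $\cU=\cV$ is spanned by the first $u$ unit vectors, and we regard $u\times u$ matrices as elements of $\cB$. Suppose that $\m M$ has the form (\ref{eq:shape}) and that its trailing $r\times r$ block is invertible. By (\ref{eq:pivot}),
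\begin{equation}\label{eq:split}
\Pi(\m M)=\m G(\m M)+\m R(\m M),
\end{equation}
where $\m R(\m M)$ has rank $r$, and its column and row spaces both meet $\cU$ trivially.

\begin{proposition}\label{prop:lower}
If $0\le r\le t$ and $3t+1\le u+2r\le n$, then $P^*\ge K_q^2q^{r^2-t^2}$.
\end{proposition}
\begin{IEEEproof}
Since codewords can be padded with zeros, we may assume $n=u+2r$. Take $\Gamma$ from Lemma~\ref{lemma:border}. By averaging, there is an $r\times r$ matrix whose addition to the trailing block makes that block invertible for at least $K_q|\Gamma|$ codewords. Let $\Gamma'$ be the set of these modified codewords. By Lemma~\ref{lemma:pivot}, $\Pi(\Gamma')$ is a code.

Put $s=t-r$. Let $\mathcal S$ be the set of matrices in $\cB$ within distance $s$ of $\m G(\m M)$ for some $\m M\in\Gamma'$. By (\ref{eq:Gdist}), $\mathcal S$ is a disjoint union of $|\Gamma'|$ balls of $\cB$. Each has at least ${u\brack s}A(u,s)>K_qq^{s(2u-s)}$ elements. Hence
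\begin{align*}
|\mathcal S|&\ge K_q^2\,q^{(u+r)^2+r^2-2t(u+r)+s(2u-s)}\\
&=K_q^2\,q^{u^2+r^2-t^2}.
\end{align*}
By averaging again, there is $\m G_0\in\cB$ such that $\m G_0+\mathcal S$ contains a fraction at least $K_q^2q^{r^2-t^2}$ of the matrices of rank $u$ in $\cB$.

Let $C$ consist of $\m 0$ and of the matrices $\m G_0+\Pi(\m M)$ with $\m M\in\Gamma'$ and $\rk(\m G_0+\m G(\m M))\ge u-s$. By (\ref{eq:split}), each of the latter has rank at least $u-s+r=u+2r-t\ge2t+1$. Thus $C$ is a code.

A matrix $\m E\in\m G_0+\mathcal S$ of rank $u$ is within distance $s$ of some $\m G_0+\m G(\m M)$, which must then have rank at least $u-s$. So $\m G_0+\Pi(\m M)$ is a codeword, and its distance to $\m E$ is at most $s+r=t$. Hence $P_E(\m 0)\ge K_q^2q^{r^2-t^2}$.
\end{IEEEproof}

With $2t$ more rows and columns, we can also handle the singular trailing blocks.

\begin{proposition}\label{prop:one}
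If $t<u\le n-4t$, then there is a code $C$ containing $\m 0$ such that $P_E(\m 0)=1$ and
\[
|C|\ge\left(1-K_q^{-1}q^{-4t(n-3t)}\right)q^{n(n-2t)}.
\]
\end{proposition}
\begin{IEEEproof}
Let $\Lambda$ be a copy of $\GF(q^t)$ in the $t\times t$ matrices. For any $t\times t$ matrix $\m Z$, the $q^t$ kernels of $\m Z+\lambda$, $\lambda\in\Lambda$, pairwise meet trivially. As $\F^t$ has only $q^t-1$ nonzero vectors, some $\m Z+\lambda$ is invertible.

Take $\Gamma$ from Lemma~\ref{lemma:border} with $r=t$. Each $\m E\in\cB$ of rank $u$ equals $\m G(\m M)$ for a unique $\m M\in\Gamma$. Choose $\lambda(\m E)\in\Lambda$ whose addition makes the trailing block of $\m M$ invertible, and call the resulting matrix $\m M_{\m E}$.

Since $a\ge4t$, a complement of $\cU$ in $\F^n$ contains $2t$-dimensional subspaces $\cW_\lambda$, $\lambda\in\Lambda$, that pairwise meet trivially. For example, take distinct lines through the origin in $\GF(q^{2t})^2$. Let $\m J_\lambda:\F^{u+2t}\to\cU\oplus\cW_\lambda$ be an isomorphism that sends the first $u$ unit vectors to the first $u$ unit vectors. With $\lambda=\lambda(\m E)$, define
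\[
\m D_{\m E}=\m J_\lambda\Pi(\m M_{\m E})\m J_\lambda^T=\m E+\m R_{\m E}.
\]
By (\ref{eq:split}), $\m R_{\m E}$ has rank $t$, and its column and row spaces lie in $\cU\oplus\cW_\lambda$ and meet $\cU$ trivially. In particular, $\rk(\m D_{\m E})=u+t\ge2t+1$.

Let $\m E\ne\m E'$. If $\lambda(\m E)=\lambda(\m E')$, then $\rk(\m D_{\m E}-\m D_{\m E'})\ge2t+1$ by Lemma~\ref{lemma:pivot}. Otherwise $\cU$, $\col(\m R_{\m E})$, and $\col(\m R_{\m E'})$ are independent, and the same holds for the row spaces. In that case the distance is $\rk(\m E-\m E')+2t\ge2t+1$. Thus $\m 0$ and the matrices $\m D_{\m E}$ form a code $C_0$, with $|C_0|\le q^{u^2}$ and $P_E(\m 0)=1$.

Finally, translate an MRD code by a uniformly random matrix. The expected fraction of its codewords within distance $2t$ of $C_0$ is at most
\[
q^{u^2-n^2}V_{2t}<K_q^{-1}q^{u^2-(n-2t)^2}\le K_q^{-1}q^{-4t(n-3t)}.
\]
Fix a translate for which the fraction is at most this expectation, and add all its other codewords to $C_0$.
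\end{IEEEproof}

We can now state the main result of this section.

\begin{proposition}[Worst-case DEP]\label{prop:worst}
Let $n>4t$, $t<u\le n$, and $a=n-u$. If $a\le2t$, then
\[
K_q^{2}\,q^{\lfloor a/2\rfloor^2-t^2}\le P^*\le 9K_q^{-4}\,q^{\lfloor a^2/4\rfloor-t^2}.
\]
If $a\ge2t$, then $P^*\ge K_q^2$. If $a\ge4t$, then $P^*=1$.
\end{proposition}
\begin{IEEEproof}
If $a\le2t$, then $u>2t$ and Proposition~\ref{prop:upper} applies. Proposition~\ref{prop:lower} applies with $r=\lfloor a/2\rfloor$, because $u+2r\ge n-1\ge3t+1$. If $a\ge2t$, it applies with $r=t$. The last claim follows from Proposition~\ref{prop:one}.
\end{IEEEproof}

\section{Performance of Linear Codes and MRD Codes}\label{sec:linear}

\subsection{Linear codes and the average DEP}

The codes of Section~\ref{sec:arbitrary} are built against one transmitted codeword. We now show that, for $u\ge n/2+t$, no code can be so bad on average.

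\begin{proposition}[Average DEP]\label{prop:average}
Let $u\ge2t$. Every code satisfies
\[
\bar P_E\le\frac{\Theta}{K_qA(t,t)},\qquad\Theta=\sum_{i=0}^{2t}{2t\brack i}q^{-i(2u-n)}.
\]
In particular, if $h=2u-n-2t\ge0$, then
\[
\bar P_E<\left(1+K_q^{-1}q^{-h}\right)K_q^{-2}q^{-t^2}.
\]
For a linear code, these bounds hold for every transmitted codeword.
\end{proposition}
\begin{IEEEproof}
For a function $\phi$ on the matrices, Fourier inversion gives
\[
Q(\phi):=\frac1{|C|}\sum_{\m C,\m D\in C}\phi(\m D-\m C)=\sum_{\m F}b(\m F)\hat\phi(\m F),
\]
where $b(\m F)=q^{-n^2}|C|^{-1}|\widehat{1_C}(\m F)|^2\ge0$. If $\cH$ is a linear space of matrices of rank at most $2t$, then $Q(1_\cH)=1$, that is,
\begin{equation}\label{eq:anticode}
\sum_{\m F\in\cH^\perp}b(\m F)=|\cH|^{-1}.
\end{equation}
Let $\bar\Delta$ be the average of $\Delta(\m C)$ over $C$, and let $*$ denote convolution. By Lemma~\ref{lemma:w},
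\begin{align}
A(t,t)\bar\Delta&\le Q(|\cB|^{-1}1_\cB*w)\nonumber\\
&=\sum_{\m F\in\cB^\perp}b(\m F)q^{2tn-t\,\rk(\m F)}.\label{eq:LP}
\end{align}

Take $\cU=\cV$ to be spanned by the first $u$ unit vectors. Each $\m F\in\cB^\perp$ then has the form $\left(\begin{smallmatrix}\m 0&\m F_1\\\m F_2&*\end{smallmatrix}\right)$, with a $u\times u$ zero block. Hence $\rk(\m F)\ge\rk(\m F_1)+\rk(\m F_2)$, and
\begin{equation}\label{eq:amgm}
q^{-t\,\rk(\m F)}\le\tfrac12\left(q^{-2t\,\rk(\m F_1)}+q^{-2t\,\rk(\m F_2)}\right).
\end{equation}

Let $\cY$ be the span of $2t$ independently and uniformly chosen vectors of $\cV$. For $\m F\in\cB^\perp$, the probability that $\cY\subseteq\ker\m F$ is exactly $q^{-2t\,\rk(\m F_2)}$. Suppose that $\dim\cY=2t-i$, which happens with probability
\[
{2t\brack i}A(u,2t-i)q^{-2tu}\le{2t\brack i}q^{-iu}.
\]
Extend $\cY$ to a $2t$-dimensional subspace $\cY'$ of $\cV$, and set
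\[
\cH=\F^n\otimes\cY+\cU\otimes\cY'.
\]
This space has dimension $2tn-ia$, and all its elements have row space in $\cY'$. Every $\m F\in\cB^\perp$ with $\cY\subseteq\ker\m F$ lies in $\cH^\perp$. By (\ref{eq:anticode}), the sum of $b(\m F)$ over these $\m F$ is at most $q^{ia-2tn}$. Averaging over $\cY$ yields
\[
\sum_{\m F\in\cB^\perp}b(\m F)q^{2tn-2t\,\rk(\m F_2)}\le\sum_{i=0}^{2t}{2t\brack i}q^{-i(u-a)}=\Theta.
\]
By transposition, the same holds for $\m F_1$. Now (\ref{eq:LP}) and (\ref{eq:amgm}) give $\bar\Delta\le\Theta/A(t,t)$, and the first bound follows from (\ref{eq:density}). For $h\ge0$,
\[
\Theta<1+K_q^{-1}\sum_{i\ge1}q^{-i(i+h)}<1+K_q^{-1}q^{-h},
\]
and $A(t,t)>K_qq^{t^2}$ gives the second bound.
\end{IEEEproof}

\subsection{MRD codes}

For MRD codes we need neither linearity nor averaging, and we also obtain the limit of the DEP.

\begin{proposition}\label{prop:MRD}
Let $C$ be a linear or nonlinear MRD code with minimum rank distance $2t+1$, and let $h=2u-n-2t\ge0$. For every $\m C\in C$, we have $P_E(\m C)<K_q^{-2}q^{-t^2}$ and
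\[
\left|P_E(\m C)-q^{-2tn}V_t\right|\le K_q^{-2}q^{-(h+1)(h+2)/2}.
\]
In particular, $P_E(\m C)\to1/|\GL_t(q)|$ when $q$ and $t$ are fixed and $2u-n\to\infty$.
\end{proposition}
\begin{IEEEproof}
Let $k=n-2t$. For linearly independent $\m y_1,\dots,\m y_k$, the map $\m D\mapsto(\m D\m y_1,\dots,\m D\m y_k)$ is injective on $C$, and hence is a bijection onto $(\F^n)^k$. This is the basic combinatorial property of \cite[Lemma~5]{gy08}. A nonzero matrix $\m F$ of rank at most $k$ can be written as $\sum_{i=1}^k\m x_i\otimes\m y_i$, with the $\m y_i$ independent and the $\m x_i$ not all zero. Then $\langle\m F,\m D\rangle=\sum_i\m x_i^T\m D\m y_i$ takes each value equally often on $C$, so $\widehat{1_C}(\m F)=0$.

The indicator of the decodable matrices is the convolution of $1_C$ with the indicator of a ball. Its transform therefore also vanishes at every nonzero matrix of rank at most $k$.

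Let $\cV'\subseteq\cV$ have codimension at most $h$. Every matrix in $(\cU\otimes\cV')^\perp$ has rank at most $2a+h=k$. By Fourier inversion, the fraction of decodable matrices in $\m C+\cU\otimes\cV'$ equals their fraction in the whole space, which is $q^{-2tn}V_t$. The first claim now follows from (\ref{eq:density}) and Lemma~\ref{lemma:w}, and the second from Lemma~\ref{lemma:sieve}. The limit follows from $A(n,t)^2\le A(t,t)V_t\le q^{2tn}$.
\end{IEEEproof}

\subsection{Errors supported on a subfield}

We finally show that the range $u\ge n/2+t$ cannot be extended to $u=n/2$. The example uses the subfields that define the subfield subcodes of Gabidulin codes (see \cite{gabidulin06}).

\begin{proposition}\label{prop:subfield}
Fix $q$, $t$, and $j\ge1$. Let $n=ju$ and $L=\GF(q^n)$. Let $C$ be the Gabidulin code in $L\otimes L$ defined by $\sigma$, and let $\cU=\cV=\GF(q^u)\subseteq L$. Then
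\[
\lim_{u\to\infty}\bar P_E=\frac{|\{g\in\GL_t(q):g^j=1\}|}{|\GL_t(q)|}.
\]
\end{proposition}
\begin{IEEEproof}
Assume $u>2t$, and write $L_0=\GF(q^u)$. If $\cY\subseteq L_0$ has dimension $2t$, then $\sigma$ is injective on $L_0\otimes\cY$, and so maps it onto $L_0^{2t}$. Hence $\sigma$ maps $L_0\otimes\cV'$ onto $L_0^{2t}$ for every $\cV'\subseteq L_0$ of dimension at least $2t$. The fraction of decodable matrices in each such space is therefore
\[
\rho=q^{-2tu}\left|\{\m R\in L\otimes L:\rk(\m R)\le t,\ \sigma(\m R)\in L_0^{2t}\}\right|.
\]
By Lemma~\ref{lemma:sieve} with $h=u-2t$, it suffices to find the limit of $\rho$.

Let $\varphi(x)=x^{q^u}$. Then $\sigma((\varphi\otimes\varphi)\m R)=\varphi(\sigma(\m R))$. The map $\varphi\otimes\varphi$ preserves rank, and $\sigma$ is injective on the tensors of rank at most $t$. For such tensors, $\sigma(\m R)\in L_0^{2t}$ therefore holds if and only if $\varphi\otimes\varphi$ fixes $\m R$.

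We count the fixed tensors of rank $s$, for $1\le s\le t$. A tensor of rank $s$ is $\sum_ix_i\otimes y_i$, where the row vectors $\m x,\m y\in L^s$ each have entries that are independent over $\F$. Its representations of this form are the $|\GL_s(q)|$ pairs $(\m xg,\m yg^{-T})$ with $g\in\GL_s(q)$. It is thus fixed if and only if
\[
\varphi(\m x)=\m xg,\qquad\varphi(\m y)=\m yg^{-T}
\]
for some $g\in\GL_s(q)$. This $g$ is unique, and $g^j=1$ because $\varphi^j$ is the identity on $L$.

Conversely, suppose $g^j=1$. The $\varphi$-semilinear map $\m x\mapsto\varphi(\m x)g^{-1}$ then defines an action of the Galois group of $L/L_0$ on $L^s$. By Galois descent (Hilbert's Theorem 90 for $\GL_s$, see \cite[Ch.~X]{serre79}), its fixed vectors are the $L_0$-span of an $L$-basis of $L^s$. There are $q^{us}$ of them. Since they span $L^s$, a given nontrivial $\F$-linear relation among the entries holds for at most $q^{u(s-1)}$ of them. So $(1-o(1))q^{us}$ of them have independent entries. The same count applies to $\m y$.

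The number of fixed tensors of rank $s$ is therefore
\[
(1-o(1))\,q^{2us}\,\frac{|\{g\in\GL_s(q):g^j=1\}|}{|\GL_s(q)|}.
\]
After division by $q^{2tu}$, only $s=t$ contributes to the limit.
\end{IEEEproof}

\begin{corollary}\label{cor:sharp}
Fix $q$ and $t$, and consider the codes and subspaces of Proposition~\ref{prop:subfield}. If $n=2u$, then $\bar P_E>K_qq^{-\lceil t^2/2\rceil}$ for all large $u$. If $n=ju$ and $j$ is the exponent of the group $\GL_t(q)$, then $\bar P_E\to1$ as $u\to\infty$.
\end{corollary}
\begin{IEEEproof}
The second claim is immediate. For the first, let $s=\lfloor t/2\rfloor$. For each $s$-dimensional subspace $\cX$ of $\F^t$, fix a basis of $\F^t$ that begins with a basis of $\cX$. In this basis, consider $g=\left(\begin{smallmatrix}-\m I&\m N\\\m 0&\m I\end{smallmatrix}\right)$, where $\m N$ is an $s\times(t-s)$ matrix of rank $s$. Then $g^2=1$, and the image of $g-1$ is $\cX$. This gives ${t\brack s}A(t-s,s)>K_qq^{\lfloor t^2/2\rfloor}$ distinct solutions of $g^2=1$, while $|\GL_t(q)|\le q^{t^2}$.
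\end{IEEEproof}

Padding these codes with zero rows and columns does not lower their DEP. The two conclusions of Corollary~\ref{cor:sharp} therefore hold for suitable linear codes whenever $n\ge2u$ and $n\ge ju$, respectively.

\end{document}
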